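# The Price of Full Row Rank in Multivariate Shape Restricted Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Shape restrictions are often imposed on a sieve estimator through linear inequalities on its coefficients. Wang and Ghosh (2011) state a consistency theorem for multivariate Bernstein sieves whose restriction matrix has full row rank, and they leave the rate of convergence open. This article finds the best rate that their hypothesis permits.

Suppose that the regression function lies in a Hölder ball of order $s$ and is monotone, convex or concave in each of $d\ge2$ uniformly distributed predictors. Consider shape preserving sieves with polynomially many linearly independent restrictions, in any basis chosen without using the responses. The best worst-case squared risk has exact order

- $(\log n)^{-2s/(d-1)}$ if all restrictions are monotone and $s\ge1$;
- $(\log n)^{-2s/d}$ for every other pattern if $s>2$.

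Nested Bernstein sieves attain both orders. The lower bounds extend to matrices of every rank. They show that a polynomial rate, with polynomially many restrictions, requires polynomially many linear dependencies among them.

**Key Words:** Bernstein Polynomial, Lower Bound, Nonnegative Least Squares, Rank Deficiency, Shape Restricted Regression.

## 1 Introduction

Economic or biological theory often says that a response is increasing in one predictor, concave in another, and so on. A convenient way to use such information is to expand the regression function in a basis and require $\mathbf A\boldsymbol\beta\ge\mathbf 0$ of the coefficients. If $\mathbf A$ has full row rank, the entries of $\mathbf A\boldsymbol\beta$ can serve as new parameters, and fitting becomes nonnegative least squares.

With one predictor, this is the structure of the monotone and convex splines of Ramsay (1988) and Meyer (2008). Multivariate methods with sign-constrained coefficients include those of Pya and Wood (2015), Fang, Guntuboyina and Sen (2021), and Ki and Guntuboyina (2025). The last two deliberately use smaller classes, defined by mixed derivatives.

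Wang and Ghosh (2011) aim at the whole coordinatewise class. Their Theorem 3.1 assumes a nested, dense sieve with a restriction matrix of full row rank. The matrices they give for two restricted predictors do not have full row rank (Section 2.2). This raises two questions: can any sieve satisfy the hypotheses, and how accurate can it be?

The closest earlier results are qualitative or concern other measures of complexity. Shephard (1964) showed that indecomposable polytopes obstruct approximation by Minkowski sums. Johansen (1974) and Bronshtein (1978) showed that extremal convex functions are dense when $d\ge2$. These results concern joint convexity and give no rates for smooth functions. Gao and Wellner (2007) bounded the entropy of monotone functions, partly by writing them as mixtures of indicators. Konovalov and Leviatan (2003) studied univariate shape preserving widths, and Bonito et al. (2026) studied sampling numbers of convex functions. Neither quantity accounts for the rank of the restrictions.

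We treat every pattern of monotonicity, convexity and concavity in $d\ge2$ coordinates. Throughout, we assume

$$
\begin{cases}
s\ge1\ \text{ and put } d_*=d-1,&\text{if all coordinates are monotone},\\
s>2\ \text{ and put } d_*=d,&\text{otherwise}.
\end{cases}\tag{1.1}
$$

We prove that a shape preserving sieve whose matrix has $R$ rows and rank $R-k\ge1$ has worst-case $L_2$ approximation error, over the shape restricted Hölder ball, at least a constant times

$$
\varepsilon(R,k)=(k+1)^{-s/d}\Big(\log\frac{eR}{k+1}\Big)^{-s/d_*}.\tag{1.2}
$$

For $k=0$ we attain this order with Bernstein polynomials. To our knowledge these rates are new.

For comparison, choosing the nearest of $R$ well-placed functions already gives error $O((\log R)^{-s/d})$. Taking nonnegative combinations therefore saves exactly one dimension under monotonicity. It saves nothing once a single coordinate is convex or concave.

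Section 2 gives the definitions, Section 3 the results, and Section 4 their scope. Detailed proofs are in the Appendix.

## 2 Modelling Shape Restrictions by Linear Inequalities

### 2.1 Sieves of Type $(R,k)$

Fix $r_i\in\{1,2\}$ and $\sigma_i\in\{-1,1\}$, and put $D_i=\sigma_i\partial_i^{r_i}$ for $i=1,\dots,d$. Let $\mathcal F(\Omega)$ be the cone of continuous functions on a cube $\Omega$ with $D_if\ge0$ for all $i$, in the sense of distributions. Write $\mathcal F=\mathcal F([0,1]^d)$.

Let $[f]_s$ be the largest Hölder constant, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. Put

$$
\mathcal F^s=\{f\in\mathcal F:\|f\|_\infty\le1,\ [f]_s\le1\}.
$$

For $0\le k<R$, a *sieve space of type $(R,k)$* is a set

$$
\mathcal C=\Big\{\sum_j\beta_jb_j:\mathbf A\boldsymbol\beta\ge\mathbf0\Big\}\subset\mathcal F,
$$

where the $b_j$ are finitely many continuous functions and $\mathbf A$ has at most $R$ rows and *deficiency* at most $k$. The deficiency is the number of rows minus the rank, so full row rank means $k=0$. The $b_j$ need not be linearly independent, so auxiliary variables are allowed.

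The sieves of Wang and Ghosh have the form

$$
\mathcal F_N=\Big\{\sum_j\beta_jb_j:\mathbf A_N\boldsymbol\beta\ge\mathbf0,\ \sum_j|\beta_j|\le L_N\Big\},\tag{2.1}
$$

with the tensor product Bernstein basis of degree $N$. The bound $L_N$ only shrinks the sieve, so it does not affect lower bounds.

Positive constants $c,C$ depend only on $d$ and $s$ unless stated otherwise. Vector norms are written $|\cdot|_1,|\cdot|_2$, with unit balls $B_1,B_2$.

### 2.2 Deficiency in the Two-Dimensional Case

Consider the difference matrices in Section 2.2 of Wang and Ghosh (2011).

(i) *Monotone in both coordinates.* There are $2N(N+1)$ rows, and the kernel consists of the constants. The rank is $(N+1)^2-1$, so the deficiency is $N^2$.

(ii) *Convex in each coordinate.* There are $2(N^2-1)$ rows, and the kernel consists of the bilinear arrays. The rank is $(N+1)^2-4$, so the deficiency is $(N-1)^2$.

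In both cases the deficiency is about half the number of rows. We show that no change of basis can remove it without a severe loss of accuracy.

## 3 Asymptotic Properties

We begin with four lemmas. The first is an elementary local estimate.

**Lemma 3.1.** *Let $B$ be an open box and $B'$ a compact box inside it. If $g$ is smooth on $\bar B$ and all $D_ig\ge0$, there is a polynomial $p$ with all $D_ip=0$ such that*

$$
\sup_{B'}|g-p|\le C_{B,B'}\sum_i\int_BD_ig .
$$

For the lower bounds we enlarge the domain so that perturbations have unit size. Put

$$
\Omega=[-3T,3T]^d,\qquad\Omega'=[-2T,2T]^d,\qquad\|u\|_*^2=T^{-d}\int_\Omega u^2 .
$$

Let $\phi_1,\dots,\phi_M$, with $M\asymp T^d$, be translates of a fixed nonzero smooth function, with disjoint supports in $\Omega$. Define

$$
a(g)=\Big(\int g\phi_j\Big)_{j\le M},\qquad f_\xi=f_0+\sum_j\xi_j\phi_j,\quad\xi\in\{-1,1\}^M .
$$

Write $\theta=\log\{eR/(k+1)\}$.

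**Lemma 3.2.** *Suppose that every $f_\xi$ lies in $\mathcal F(\Omega)$. Let $\Lambda_1,\dots,\Lambda_J,V$ be linear functionals that are nonnegative on $\mathcal F(\Omega)$, and put $\Lambda=(J^{-1}\sum_l\Lambda_l^2)^{1/2}$. Assume, for some $K\ge1$, that:*

*(a) $\Lambda(f_\xi)\le C$ and $V(f_\xi)=0$ for all $\xi$, and $\Lambda(u)+|V(u)|\le C\|u\|_*$ for all continuous $u$;*

*(b) for every $g\in\mathcal F(\Omega)$ we can write $a(g)=a'+a''$ with*

$$
|a'|_2\le C\sqrt{KM}\,\Lambda(g),\qquad|a''|_1\le CMV(g).
$$

*Then there is a constant $\eta>0$ with the following property. If $K(k+J)\theta\le\eta M$, each sieve space of type $(R,k)$ on $\Omega$ is at $\|\cdot\|_*$-distance at least $\eta$ from all but a fraction $1/(2R)$ of the $f_\xi$.*

The factor $K$ measures how strongly $a(g)$ can concentrate on a few coordinates. The next lemma is the main construction. It gives $K=1$ whenever there is a curvature restriction.

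**Lemma 3.3.** *Let $d=2$, $D_1=\partial_1^2$ and $s>2$. For every $T$ in some increasing geometric progression there exist:*

*(i) a smooth $F\in\mathcal F(\Omega)$ with $|F|\le CT^2$ and $[F]_s\le C$;*

*(ii) $M\asymp T^2$ disjoint squares in $[0,T]^2$, called rooms, with a fixed side length at most one, on which $D_1F,D_2F\ge c$;*

*(iii) a linear functional $V_0$ with $|V_0(u)|\le CT^{-2}\int_{\Omega'}|u|$ that is nonnegative on $\mathcal F(\Omega')$ and vanishes on $F$ and on functions supported in the rooms.*

*These have the following property. Let the $\phi_j$ be the translates to the rooms of $\partial_1^2\partial_2^2\psi$, where $\psi\neq0$ is a fixed smooth function supported in a square of the room size. If $g\in\mathcal F(\Omega')$ is smooth and $|g|\le S$, then $a(g)=a'+a''$ with*

$$
|a'|_2\le CS/T,\qquad|a''|_1\le CT^2V_0(g).\tag{3.1}
$$

**Lemma 3.4.** *For every $N\ge2$ there are at most $N$ functions $g_i$, bounded by one and having the prescribed shape but possibly discontinuous, such that every $f\in\mathcal F^s$ satisfies*

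$$
\Big\|f-\lambda_0-\sum_{i\ge1}\lambda_ig_i\Big\|_\infty\le C(\log N)^{-s/d_*}
$$

*for some $\lambda_0\in\mathbb R$ and $\lambda_i\ge0$, $i\geq1$, with $\sum_{i\ge0}|\lambda_i|\le C$.*

The main results follow, all under (1.1).

**Theorem 3.1.** *For all $0\le k<R$ there is a nonempty finite set $\mathcal G\subset\mathcal F^s$ such that every sieve space of type $(R,k)$ is at $L_2$ distance at least $c\,\varepsilon(R,k)$ from all but a fraction $1/(2R)$ of the members of $\mathcal G$.*

*Proof.* We verify the conditions of Lemma 3.2 using Lemmas 3.1 and 3.3; see Appendix A.5. □

**Theorem 3.2.** *There are matrices $\mathbf A_N$, $N\ge2$, of full row rank, whose cones lie in $\mathcal F$, such that the sieves (2.1) with $L_N=(N+1)^{d+1}$ are nested, have uniformly dense union in $\mathcal F$, and satisfy*

$$
\sup_{f\in\mathcal F^s}\inf_{g\in\mathcal F_N}\|f-g\|_\infty\le C(\log N)^{-s/d_*}.
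$$

*Proof.* We convert the functions of Lemma 3.4 into linearly independent polynomials; see Appendix A.6. □

Now let $(\mathbf X_i,Y_i)$, $i\le n$, be independent copies of $(\mathbf X,Y)$. Assume that $\mathbf X$ is uniform on $[0,1]^d$ and $Y=m(\mathbf X)+e$, where the centered error $e$ is independent of $\mathbf X$ and has a fixed law with finite variance.

**Theorem 3.3.** *(a) Suppose that $\hat m$ takes values in a union of at most $R$ sieve spaces of type $(R,k)$. The spaces may depend on $\mathbf X_1,\dots,\mathbf X_n$ but not on the responses. Then*

$$
\sup_{m\in\mathcal F^s}\mathbf E\|\hat m-m\|_2^2\ge c\,\varepsilon(R,k)^2 .
$$

*In particular, if $k=0$ and $R\le n^\gamma$ for a fixed $\gamma>0$, this risk is at least $c_\gamma(\log n)^{-2s/d_*}$ for $n\geq2$.*

*(b) Let $\hat m$ be the least squares estimator over the sieve of Theorem 3.2, with $N\asymp n^{1/(8d+8)}$. Then*

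$$
\sup_{m\in\mathcal F^s}\mathbf E\|\hat m-m\|_2^2\le C(\log n)^{-2s/d_*},
$$

*where $C$ also depends on the error variance.*

The proof is in Appendix A.7. The union in (a) covers selection among the spaces by cross-validation. The sieve in (b) has $\operatorname{rank}(\mathbf A_N)L_N^4\log L_N/n\to0$, so it meets the hypotheses of Theorem 3.1(a) of Wang and Ghosh. By contrast, estimators that ignore the shape attain $n^{-2s/(2s+d)}$ (Stone 1982).

We record three consequences for positive deficiency.

1. Risk $O(n^{-\alpha})$ with polynomial $R$ requires $k+1\gtrsim n^{\alpha d/(2s)}(\log n)^{-d/d_*}$.
2. Approximation error $O(R^{-s/d})$ requires $k+1\gtrsim R$. Indeed, $u=R/(k+1)$ must then satisfy $u\lesssim(\log eu)^{d/d_*}$.
3. Suppose that all restrictions are monotone and $1\le s\le2$. Multilinear interpolation on a grid of mesh $\asymp(k+1)^{-1/d}$, with first-difference restrictions, gives a sieve of type $(R,k)$ with error $O((k+1)^{-s/d})$. So in this case (1.2) is sharp up to its logarithmic factor for every $k$, and up to a constant when $k\asymp R$.

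## 4 Discussion

The full row rank hypothesis can be met for every coordinatewise pattern, but under (1.1) it limits sieves of polynomial size to logarithmic rates. The difference matrices that Wang and Ghosh use in their computations escape this bound because of their large deficiency. A theory of polynomial rates for such estimators must allow dependent rows.

The lower bounds persist if unrestricted predictors are added, with $d$ counting only the restricted ones. To see this, integrate the basis functions over the added predictors.

The results are worst-case statements in fixed dimension, and they do not cover bases constructed from the responses. We have not determined the rates for curvature restrictions with $s\le2$. For growing $k$, we claim sharpness only in the monotone case described above.

## Appendix

## A Proofs

### A.1 Proof of Lemma 3.1

Let $\Pi_i$ be the orthogonal projection, in the variable $x_i$, onto polynomials of degree less than $r_i$. These operators commute and are bounded on $L_1(B)$. The univariate Poincaré inequality gives $\|g-\Pi_ig\|_1\le C\int_BD_ig$. By telescoping, $p=\Pi_1\cdots\Pi_dg$ satisfies $\|g-p\|_1\le C\sum_i\int_BD_ig$.

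Now let $G$ be monotone, convex or concave on an interval, and take four well-separated points, two on each side of $x$. Interpolation and extrapolation bound $|G(x)|$ by a constant times the largest value of $|G|$ at these points. We call this the *four point bound*.

Averaging over the four points gives $|G(x)|\le C\int|G|$ away from the endpoints. Since $g-p$ has the same shape as $g$, we may apply this in each variable in turn. □

### A.2 Proof of Lemma 3.2

We combine Carathéodory's theorem with the standard fact that a small set of vectors correlates poorly with random signs; see, for example, Carl and Pajor (1988).

*Reduction to small subspaces.* For $g=\sum\beta_jb_j$ put $y=\mathbf A\boldsymbol\beta$. The range of $\mathbf A$ is the kernel of a matrix $\mathbf W$ with at most $k$ rows.

If $y=0$, then $\pm g\in\mathcal F(\Omega)$. Hence $\Lambda_l(g)=V(g)=0$, and $a(g)=0$ by (b). So $\Lambda_l$, $V$ and $a$ are linear functions of $y$. Extend them linearly to all vectors $y$.

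Suppose that $g\in\mathcal C$ and $\|g-f_\xi\|_*<\eta\le1$. Put $t=k+J+2$. By Carathéodory's theorem for cones, some $y'\ge0$ with at most $t$ nonzero entries has the same values as $y$ of

$$
\mathbf Wy,\quad\Lambda_1,\dots,\Lambda_J,\quad V,\quad\langle a,\xi\rangle .
$$

Since $\mathbf Wy'=0$, the vector $y'$ corresponds to some $g'\in\mathcal C$. By (a) and (b),

$$
a(g')\in\mathcal B:=C\sqrt{KM}\,B_2+C\eta M\,B_1 .
$$

Moreover, $a(g')$ lies in one of at most $\binom{R+t}{t}\le e^{Ct\theta}$ subspaces $E$ of dimension at most $t$. These are indexed by the support of $y'$ and do not depend on $\xi$. Also $a(f_0)\in\mathcal B$, because $f_0$ is the average of the $f_\xi$.

*Random signs.* Each $E\cap\mathcal B$ has a $1/2$-net, in the norm whose unit ball it is, with at most $5^t$ points. The supremum of a linear functional over $E\cap\mathcal B$ is at most twice its maximum over the net.

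Apply Hoeffding's inequality to the $B_2$ part of each net point and of $-a(f_0)$. Since $\log(2R)\le(k+1)\theta$, all these vectors $v$ satisfy

$$
\langle v,\xi\rangle\le C\sqrt{KMt\theta}+C\eta M\le C\sqrt\eta\,M
$$

outside a fraction $1/(2R)$ of the signs. For the remaining signs, the existence of $g$ would give

$$
M\|\phi_1\|_2^2=\langle a(g'),\xi\rangle-\langle a(f_0),\xi\rangle+\langle a(f_\xi-g),\xi\rangle\le C\sqrt\eta\,M .
$$

This is impossible for small $\eta$. □

### A.3 Proof of Lemma 3.3

Write the variables as $(x,y)$. After a reflection, the restriction in $y$ is concave, increasing or convex. In each case $T$ is taken sufficiently large.

#### (a) Convex in $x$, concave in $y$

Take $F=x^2-y^2$ and $V_0=0$, and use unit lattice squares as rooms. Let $\chi\ge0$ be a cutoff at scale $T$ that equals one on $[0,T]^2$ and is supported in $[-T/2,3T/2]^2$. On its support, $|\nabla g|\le CS/T$.

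Since $g_{xx}g_{yy}\le0$, the classical divergence form of the Hessian determinant gives

$$
\int\chi g_{xy}^2\le\int\chi(g_{xy}^2-g_{xx}g_{yy})
=\frac12\int(\chi_{xx}g_y^2+\chi_{yy}g_x^2-2\chi_{xy}g_xg_y)\le\frac{CS^2}{T^2}.
$$

Integration by parts bounds $a_j(g)^2$ by $C$ times the integral of $g_{xy}^2$ over room $j$. This proves (3.1) with $a''=0$.

#### (b) Convex in $x$, increasing in $y$

As $y$ increases, we split one kink repeatedly into two. This is a martingale written through its potential functions, as in Chacon and Walsh (1976). The splitting forces the curvature of $g$ to spread evenly unless $V_0(g)$ is large.

*Construction.* Let $T=4^\nu$, $w=2^\nu$ and $\delta=1/(100\nu)$. For $0\le j\le\nu$, level $j$ consists of the dyadic intervals $I\subset[0,T]$ of length $H_j=2^{-j}T$, with centers $c_I$. Note that $H_\nu=w$.

Let $Z$ have a smooth symmetric density that is supported on $[-1,1]$ and positive inside. Put

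$$
u_j(x)=\frac{H_j}2\sum_{I\text{ of level }j}\mathbf E|x-c_I-\delta H_jZ| .
$$

Define $u_{\nu+1}$ like $u_\nu$, with $1/4$ in place of $\delta$.

For a symmetric variable $W$, we have $\mathbf E|x-W|=\mathbf E\max(|x|,|W|)$. Hence $u_{j+1}\ge u_j$, with equality on

$$
I^{\rm out}=\{x\in I:|x-c_I|\ge H_j/3\}
$$

for each $I$ of level $j$. Within distance $w/8$ of a center of level $\nu$, we also have $u_{\nu+1}-u_\nu\ge cT$ and $u_{\nu+1}''\ge c$.

Divide $[-T,0]$ into $2\nu+1$ equal intervals, and call the odd-numbered ones $Y_0,\dots,Y_\nu$. Put $Y_{\nu+1}=[T,2T]$. Let $\tau_j$ be a rescaled copy of a fixed smooth step, rising from zero to one with positive derivative in the gap between $Y_j$ and $Y_{j+1}$. Set

$$
F(x,y)=u_0(x)+\sum_{j=0}^\nu\tau_j(y)\{u_{j+1}(x)-u_j(x)\}.
$$

This function is increasing in $y$. It is convex in $x$, because each section is a convex combination of two consecutive $u_j$.

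The derivatives of order $l$ of the $j$th summand are $O(H_j^2(\nu/H_j)^l)$, and $u_0$ obeys the bound for $j=0$. Thus $|F|\le CT^2$ and $[F]_s\le C\nu^sw^{2-s}\le C$.

The rooms are the unit lattice squares inside the rectangles $\{|x-c_I|\le w/8\}\times[T/3,2T/3]$, for $I$ of level $\nu$.

*The functional.* Let $g_j(x)$ be the average of $g(x,y)$ over $y\in Y_j$. For $I$ of level $j$, choose a cutoff $\omega_I\ge0$ that equals one for $2\delta H_j\le|x-c_I|\le H_j/2$. Take it supported in $\delta H_j\le|x-c_I|\le3H_j/4$, with $|\omega_I''|\le C(\delta H_j)^{-2}$. Put

$$
v_I=\int\omega_Ig_j''+H_j^{-2}\int_{I^{\rm out}}(g_{j+1}-g_j),\qquad V_0=T^{-1}\sum_Iv_I .
$$

Each $v_I$ is nonnegative on the cone and vanishes on $F$ and on functions supported in the rooms. Since $H_j^2\ge T$, integration by parts gives $|V_0(u)|\le C\nu^3T^{-3}\int_{\Omega'}|u|$. This proves (iii).

*Spreading of curvature.* Put $\mu_I=\int_Ig_j''$ for $I$ of level $j$. For $j<\nu$, let $I'$ be the right half of $I$ and $I''$ the left half. Choose $\zeta$ supported in $I$, with $|\zeta|\le C$ and $|\zeta''|\le CH_j^{-2}$, such that

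$$
\zeta(x)=\tfrac12+2(x-c_I)/H_j+2\delta\qquad\text{for }|x-c_I|\le H_j/3 .
$$

Then $\zeta\ge1$ within $\delta H_j$ of $c_{I'}$, and $\zeta\ge0$ within $\delta H_j$ of $c_{I''}$. Also $\zeta\le\frac12+6\delta$ within $2\delta H_j$ of $c_I$. The identity

$$
\int\zeta g_{j+1}''=\int\zeta g_j''+\int\zeta''(g_{j+1}-g_j)
$$

therefore yields

$$
\mu_{I'}\le(\tfrac12+6\delta)\mu_I+C(v_I+v_{I'}+v_{I''}).
$$

By symmetry the same bound holds for $\mu_{I''}$.

Now $\mu_{[0,T]}\le CS/T$ and $(1+12\delta)^\nu\le2$. Iterating, we obtain for the $w$ intervals of level $\nu$

$$
\mu_I+v_I\le\frac{CS}{wT}+e_I,\qquad e_I\ge0,\qquad\sum_Ie_I\le CTV_0(g).\tag{A.1}
$$

*The estimate in one strip.* Fix $I$ of level $\nu$, and let $\ell$ be the tangent to $g_\nu$ at $c_I$. Then $0\le g_\nu-\ell\le w\mu_I$ on $I$. Each component of $I^{\rm out}$ contains a point where $g_{\nu+1}-g_\nu\le6wv_I$. Convexity and monotonicity give

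$$
0\le g-\ell\le S_I:=w(\mu_I+6v_I)\quad\text{on }\{|x-c_I|\le w/3\}\times[0,T].
$$

Let $G$ be the convolution of $g-\ell$ with a fixed smooth density that is supported in $[-2,2]^2$ and positive on $[-1,1]^2$. Integration by parts bounds $|a_j(g)|$ by a constant times the integral over room $j$ of either $g_{xx}$ or $g_y$. Hence $a_j(g)^2\le CG_{xx}G_y$ throughout that room.

Take a cutoff $\chi(x)\ge0$ at scale $w$, equal to one for $|x-c_I|\le w/8$ and supported in $|x-c_I|\le w/4$. On its support, for $2\le y\le T-2$, we have $|G_x|\le CS_I/w$. Integrating over this range of $y$,

$$
\iint\chi G_{xx}G_y=-\iint\chi'G_xG_y-\frac12\Big[\int\chi G_x^2\,dx\Big]_{y=2}^{y=T-2}\le\frac{CS_I^2}w .
$$

Here we used $G_y\ge0$ and $\int G_y\,dy\le S_I$. The product $G_{xx}G_y$ is the parabolic Monge–Ampère expression of Krylov (1976).

Thus the part of $a(g)$ belonging to this strip has Euclidean norm at most $C\sqrt w(\mu_I+v_I)$. It has at most $wT$ entries. Split it in proportion to the two terms on the right of (A.1), and sum over the strips:

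$$
|a'|_2^2\le Cw^2\Big(\frac S{wT}\Big)^2,\qquad|a''|_1\le C\sqrt{wT}\sqrt w\sum_Ie_I\le CT^2V_0(g).
$$

This is (3.1).

#### (c) Convex in both variables

Here curvature can concentrate along an oblique line, so a different construction is needed. We use the rigidity of three affine pieces meeting at a vertex, which underlies Johansen (1974). Errors accumulate along chains of small pieces. We therefore connect each room to progressively larger pieces by a short chain.

*Step 1: a graded Voronoi diagram.* Let $\kappa=10^{-4}$, let $A_0$ be a large constant, and put $T=A_02^\nu$. For $1\le j\le\nu$, let $\Gamma_j$ be a union of parallel lines with spacing $H_j=A_0j^22^j$, one of them through the origin. The lines are vertical for odd $j$ and horizontal for even $j$. Define the $\kappa$-Lipschitz function

$$
\rho(z)=\max\Big\{1,\ \max_{j\le\nu}\big(2^j-\kappa\operatorname{dist}(z,\Gamma_j)\big)\Big\}.
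$$

Tile the plane by the maximal dyadic squares $Q$ whose side $h_Q$ is at most $\min_Q\rho$. Maximality gives $h_Q\le\rho<3h_Q$ on $Q$.

Call $Q'$ *near* $Q$ if their distance is at most $10^3h_Q$. In that case $h_{Q'}/h_Q\in\{1/2,1,2\}$. Color the squares with a bounded number of colors so that squares near a common square have different colors.

Assign to each color a point of $(0,1)^2$, with all coordinates algebraically independent. Let $c_Q\in Q$ be the corresponding rescaled point, and let $P_Q$ be its Voronoi cell. Every $z$ is within $\sqrt2\rho(z)$ of a site, so $P_Q$ lies within $5h_Q$ of $c_Q$.

Up to translation and scaling, the sites near $Q$ form one of finitely many configurations, from a list independent of $\nu$ and $A_0$. They determine the diagram within $100h_Q$ of $c_Q$. By algebraic independence, exactly three cells meet at each vertex and no edge is parallel to an axis. By finiteness, the edges of $P_Q$ have length $\asymp h_Q$, and all these nondegeneracy properties hold with uniform constants.

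*Step 2: the function.* Put

$$
\ell_Q(z)=|z|^2-|z-c_Q|^2,\qquad\delta_Q=\delta_0(1+\log_2h_Q)^{-4},
$$

where $\delta_0$ is a small constant. With independent copies $Z_Q$ of the variable $Z$ from (b), define

$$
F(z)=\mathbf E\max_Q\{\ell_Q(z)+\delta_Qh_Q^2Z_Q\}.
$$

This is a regularized maximum (Demailly 2012, Chapter I) of affine functions, so it is convex.

At $z\in Q$, comparison with the term for $Q$ shows that only sites within $2h_Q$ of $z$ can attain the maximum. Consequently $|F-|z|^2|\le C\rho^2$, and $|F|\le CT^2$ on $\Omega$.

Locally, $F-\ell_Q$ is the maximum function of boundedly many variables, mollified at scale $\asymp\delta_Qh_Q^2$ and composed with affine functions of slope $O(h_Q)$. Therefore

$$
|\partial^\alpha F|\le C_\alpha\,\delta_Q^{1-|\alpha|}h_Q^{2-|\alpha|}\quad\text{on }Q,\qquad|\alpha|\ge2 .
$$

The derivatives of each order at least three are bounded, so $[F]_s\le C$ if $s\ge3$. If $2<s<3$, put $h=\max\{\rho(z),\rho(z')\}$. Then

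$$
|\nabla^2F(z)-\nabla^2F(z')|\le C(1+\log h)^8\min\{1,|z-z'|/h\}\le C|z-z'|^{s-2}.
$$

This proves (i).

*Step 3: rooms.* The $10^3$-neighborhood of $\{\rho>1\}$ meets $[0,T]^2$ in area at most

$$
C\sum_{j\le\nu}2^jT(T/H_j+1)\le CT^2/A_0,
$$

with an absolute constant $C$. For large $A_0$, we can therefore choose $\asymp T^2$ points $z\in[10,T-10]^2$ outside this neighborhood, at mutual distances at least $10$.

On the disc of radius four about such a point, $-3\le F(u)-|u|^2\le1$. So $F(u)-|u|^2+|u-z|^2/2$ has an interior minimum, at which $\nabla^2F\succeq I$. The third derivatives are bounded, so $\nabla^2F\succeq I/2$ on a square of fixed size around this minimum. These squares are the rooms.

*Step 4: flat regions.* The function $F$ is affine on the points of $P_Q$ at distance at least $C_1\delta_Qh_Q$ from its boundary, where $C_1$ does not depend on $\delta_0$.

Choose a cutoff $\chi_Q\ge0$ supported there, equal to one at distance at least $2C_1\delta_Qh_Q$, with $|\Delta\chi_Q|\le C(\delta_Qh_Q)^{-2}$. Let $E_Q$ be the points of $P_Q$ at distance at least $3C_1\delta_Qh_Q$ from the boundary. Put

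$$
v_Q=\delta_Q^{-4}h_Q^{-2}\int\chi_Q\Delta g .
$$

This functional is nonnegative on the cone. It vanishes on $F$ and on functions supported in the rooms. All cells used below lie in $\Omega'$ when $A_0$ is large.

There is a polynomial $p_Q\in\operatorname{span}\{1,x,y,xy\}$ with

$$
\sup_{E_Q}|g-p_Q|\le Ch_Q^2v_Q.\tag{A.2}
$$

To see this, cover $E_Q$ by $O(\delta_Q^{-2})$ overlapping squares of side $\asymp\delta_Qh_Q$ whose doubles lie in $\{\chi_Q=1\}$. On each square, Lemma 3.1 gives a bilinear approximation with error $C\int\chi_Q\Delta g$. The approximations on neighboring squares differ by at most $C\delta_Q^{-2}\int\chi_Q\Delta g$ on all of $P_Q$. Summing along a chain of squares gives (A.2).

*Step 5: rigidity.* The constants in this step do not depend on $\delta_0$. Let $P_Q$ and $P_{Q'}$ share an edge, with $P_{Q'}$ to its right. Write $h=h_Q$, $\delta=\delta_Q$ and $q=p_{Q'}-p_Q$. Let $\|\cdot\|$ be the supremum norm within $100h$ of $c_Q$.

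Take $z$ in the middle half of the edge, and let $t=C_2\delta h$ with $C_2$ large enough. For small $\delta_0$, the points $z-te_1$ and $z-2te_1$ lie in $E_Q$, and their reflections in $z$ lie in $E_{Q'}$. Convexity gives

$$
g(z+te_1)\ge3g(z-te_1)-2g(z-2te_1).
$$

Bilinear functions are affine on horizontal lines. So (A.2) gives $q(z+te_1)\ge-Ch^2(v_Q+v_{Q'})$, and symmetrically $q(z-te_1)\le Ch^2(v_Q+v_{Q'})$. Hence

$$
|q(z)|\le C\delta\|q\|+Ch^2(v_Q+v_{Q'}).
$$

A bilinear polynomial that vanishes on this oblique segment is a multiple of $\ell_{Q'}-\ell_Q$. We use equivalence of norms on the quotient space and absorb $C\delta\|q\|$. This gives a number $\lambda$, attached to the edge, such that

$$
\|q-\lambda(\ell_{Q'}-\ell_Q)\|\le Ch^2(\delta|\lambda|+v_Q+v_{Q'}).\tag{A.3}
$$

Around a vertex, the three differences $q$ sum to zero. So do the three differences of the $\ell_Q$, any two of which are linearly independent. By (A.3), the three edge numbers differ by at most $C(\delta\max|\lambda|+\sum v)$, where the sum is over the three cells.

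Let $\lambda_Q$ be the largest $|\lambda|$ on the edges of $P_Q$. Let $\bar v_Q$ be the sum of $v$ over this cell and its neighbors. Going around the boundedly many vertices of $P_Q$, we obtain

$$
\lambda_Q\le(1+C\delta_Q)\lambda_{Q'}+C\bar v_Q\qquad\text{whenever }P_{Q'}\text{ is adjacent to }P_Q.\tag{A.4}
$$

*Step 6: short chains.* From the center of a room, move left to $\Gamma_1$, then down to $\Gamma_2$, then left to $\Gamma_3$, and so on until $\Gamma_\nu$. The path stays in $[0,T]^2$. Number its legs $j=0,\dots,\nu-1$.

Leg $j$ has length at most $H_{j+1}$, and $\rho\ge2^j$ along it. It therefore meets $O((j+1)^2)$ cells, each with $\delta_Q=O((j+1)^{-4})$. Thus the product of the factors $1+C\delta_Q$ over the cells meeting the path is bounded.

The last cell has $h_Q\asymp T$, so (A.2) and (A.3) give $\lambda_Q\le CS/T^2+C\bar v_Q$ there.

For room $i$, let $\mathcal N_i$ consist of the squares $Q$ within $100h_Q$ of its path, and put

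$$
X_i=S/T^2+\sum_{Q\in\mathcal N_i}v_Q .
$$

Iterating (A.4) along a chain without repetitions gives $\lambda_Q\le CX_i$ for every cell within distance five of the room's center. Fix one of these cells and call its polynomial $p$. By (A.2) and (A.3), $|g-p|\le CX_i$ on the sets $E_Q$ of all these cells.

The edges are uniformly oblique. So a horizontal segment of length eight, centered at any point of the room, lies in these sets apart from a subset of length $O(\delta_0)$. For small $\delta_0$, the four point bound gives $|g-p|\le CX_i$ on the room. Since $\int p\phi_i=0$,

$$
|a_i(g)|\le CX_i.\tag{A.5}
$$

*Step 7: the functional.* Let $n_Q$ be the number of rooms $i$ with $Q\in\mathcal N_i$, and put $V_0=T^{-2}\sum_Qn_Qv_Q$. Truncating each $a_i(g)$ at $\pm CS/T^2$ in (A.5) gives (3.1).

It remains to bound $V_0$. Suppose that $h_Q=2^j$ and $Q\in\mathcal N_i$. A point of the path within $100h_Q$ of $Q$ has $\rho\le4h_Q$, so it lies on a leg numbered at most $j+2$. Room $i$ is then within $C(j+1)^22^j$ of $Q$. Hence $n_Q\le C\delta_Q^{-1}h_Q^2$.

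After integration by parts, $V_0$ is integration against a function whose modulus on $P_Q$ is at most

$$
CT^{-2}\delta_Q^{-7}h_Q^{-2}\le CT^{-2}.
$$

This proves (iii). □

### A.4 Proof of Lemma 3.4

The Hölder ball has a uniform $\epsilon$-net with at most $\exp(C\epsilon^{-d/s})$ members (Kolmogorov and Tikhomirov 1961). Doubling the radius gives such a net for $\mathcal F^s$ with centers in $\mathcal F^s$. This settles the case $d_*=d$.

Now let all coordinates be increasing. We apply the coding of Kolmogorov and Tikhomirov near one level set at a time.

*Codes.* Partition the cube into cells of side $h=1/\nu$. The *code* of a cell is the list of integers $\lfloor h^{|\alpha|-s}\partial^\alpha f\rfloor$, $|\alpha|<s$, evaluated at its lower corner. By Taylor's theorem, the codes determine, cell by cell, a piecewise polynomial $P$ with $\|P-f\|_\infty\le Ch^s$.

One cell has at most $C\nu^C$ possible codes. Given its code, Taylor's theorem leaves at most $C$ possibilities for the code of any cell that touches it.

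*Level sets.* For $t\in h^s\mathbb Z\cap[-1,1]$, define

$$
U_t=\{x:P(y)\ge t\text{ for some }y\le x\}.
$$

Its indicator is increasing in each coordinate. Monotonicity of $f$ gives

$$
\{f\ge t+Ch^s\}\subset U_t\subset\{f\ge t-Ch^s\}.
$$

Thus $-1+h^s\sum_t\mathbf1_{U_t}$ approximates $f$ within $Ch^s$. It suffices to show that at most $\exp(C\nu^{d-1})$ sets $U=U_t$ arise as $f$ and $t$ vary.

*Counting.* The grid points in $U$ can be specified by one lattice path in each two-dimensional slice. This gives at most $4^{(\nu+1)^{d-1}}$ possibilities.

Call a cell *active* if its upper corner is in $U$ and its lower corner is not. Every other cell is contained in $U$ or disjoint from it. Each diagonal in direction $\mathbf1=(1,\dots,1)$ contains at most one active cell, so there are at most $d\nu^{d-1}$ of them.

The set $U$ is the upward closure of the cells whose lower corner is in $U$, together with the points of active cells where $P\ge t$. It is therefore determined by $t$, its grid points, and the codes of the active cells.

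Index cells by their lower corners, in grid units, and let $z$ be an active cell away from the boundary. If the corner $z+e_1$ is outside $U$, then cell $z+e_1$ is active. Otherwise cell $z+e_1-\mathbf1$ is active. Either step leads to a touching cell and increases $z_1-z_2$, so repetition reaches a boundary cell.

The boundary cells are connected because $d\ge2$. Hence the active and boundary cells together form a connected set of $O(\nu^{d-1})$ cells. Following a spanning tree, we find at most $C\nu^CC^{\nu^{d-1}}$ possibilities for their codes.

This proves the count. Take $\nu\asymp(\log N)^{1/(d-1)}$ with a small enough constant; bounded $N$ is trivial. □

### A.5 Proof of Theorem 3.1

All functionals below are integrals against bounded functions supported inside $\Omega$. By mollification, it suffices to check condition (b) of Lemma 3.2 for smooth $g$.

*All coordinates monotone.* Reflect so that all are increasing. Let

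$$
\nu=\lceil(k+1)^{1/d}\rceil,\qquad K=\lceil C_0\theta^{1/(d-1)}\rceil,\qquad T=\nu K .
$$

Take $f_0=\sum x_i$. In each unit cell of $[0,T]^d$, place a translate of $\epsilon\partial_1\psi$, where $\psi$ is a fixed smooth bump. Choose the constant $\epsilon$ small enough that all $f_\xi$ are increasing.

Partition $[0,T]^d$ into $J=\nu^d$ cubes $B$ of side $K$. Let $\chi_B\ge0$ be a cutoff at scale $K$, equal to one on the double of $B$ and supported in its triple. Set

$$
V=0,\qquad\Lambda_B(g)=K^{-d}\sum_i\int\chi_B\partial_ig .
$$

Condition (a) follows from the bounded gradients of the $f_\xi$, integration by parts, and bounded overlap.

Integration by parts also gives $\sum_{j\in B}|a_j(g)|\le CK^d\Lambda_B(g)$. Lemma 3.1, rescaled, gives $\max_{j\in B}|a_j(g)|\le CK\Lambda_B(g)$. Multiplying these bounds and summing over $B$ yields $|a(g)|_2^2\le CKM\Lambda(g)^2$, which is (b).

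Finally, $K(k+J)\theta\le2KJ\theta\le\eta JK^d=\eta M$ for large $C_0$.

*Other patterns.* Reorder the coordinates and change the sign so that $D_1=\partial_1^2$. Take the smallest $T\ge C_0\{(k+1)\theta\}^{1/d}$ allowed by Lemma 3.3. Write $\tilde x=(x_3,\dots,x_d)$ and put

$$
f_0=F(x_1,x_2)+\sum_{i\ge3}\sigma_ix_i^{r_i}.
$$

Let the $\psi_l(\tilde x)$ be translates of a smooth probability density to the unit cells of $[0,T]^{d-2}$. When $d=2$, omit these factors. The perturbations are the products of the planar $\phi_j$ with the $\psi_l$, times a small constant. All $D_if_0\ge c$ on their supports, so every $f_\xi$ has the required shape.

Take $J=K=1$, and let $\chi\ge0$ be a cutoff at scale $T$ that equals one on $[-5T/2,5T/2]^d$. Set

$$
\Lambda_1(g)=T^{-d-2}\sum_iT^{r_i}\int\chi D_ig,\qquad
V(g)=T^{2-d}\sum_l\int V_0\big(g(\cdot,\tilde x)\big)\psi_l(\tilde x)\,d\tilde x .
$$

Condition (a) follows from $|\Lambda_1(u)|\le CT^{-2}\|u\|_*$, from $|f_\xi|\le CT^2$, and from Lemma 3.3(iii).

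Lemma 3.1 gives a polynomial $p$ with $|g-p|\le CT^2\Lambda(g)$ on $\Omega'$. Both $a$ and $V$ vanish on $p$. Apply (3.1) to every planar section of $g-p$. The coefficient vector of the section is within $\ell_1$ distance $CT^2V_0(g(\cdot,\tilde x))$ of the ball $CT\Lambda(g)B_2$.

Distance to a convex set is a convex function, so we may integrate this bound against each $\psi_l$. Collecting the $O(T^{d-2})$ resulting vectors gives (b).

*Rescaling.* In both cases $|f_\xi|\le CT^s$, $[f_\xi]_s\le C$ and $T^{-s}\asymp\varepsilon(R,k)$. The functions $cT^{-s}f_\xi(6Tx-3T\mathbf1)$ therefore lie in $\mathcal F^s$. Let $\mathcal G$ be their set. Sieve spaces are cones, so Lemma 3.2 gives the result. □

### A.6 Proof of Theorem 3.2

Let $\mathbb P_N$ be the polynomials of degree at most $N$ in each variable. Let $\mathcal L$ be the span of the monomials $x^\alpha$ with all $\alpha_i<r_i$. For $N\ge2$, the convex set $\mathcal F\cap\mathbb P_N$ has the interior point $\sum\sigma_ix_i^{r_i}$. So any of its points can be perturbed within it to avoid a given proper subspace.

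The Bernstein operator $\mathsf B_N$ takes the grid values of a function as coefficients. It preserves each coordinatewise restriction and does not increase the supremum norm. It satisfies $\|\mathsf B_Nf-f\|_\infty\le CN^{-1/2}$ on $\mathcal F^s$.

We build a list of polynomials in $\mathcal F$ that are linearly independent modulo $\mathcal L$. At stage $N=2,3,\dots$, do the following.

1. For each $g_i$ of Lemma 3.4, append a member of $\mathcal F\cap\mathbb P_N$ whose Bernstein coefficients are within $1/N$ of those of $\mathsf B_Ng_i$. Independence can be preserved because $\dim\mathbb P_N-\dim\mathbb P_{N-1}\ge N$.
2. Append further members of $\mathcal F\cap\mathbb P_N$ until the list is a basis of $\mathbb P_N$ modulo $\mathcal L$.

Let $\mathbf A_N$ map Bernstein coefficients to coordinates in this basis. The map is onto, so $\mathbf A_N$ has full row rank. Its cone is $\mathcal L$ plus the nonnegative span of the list. These cones lie in $\mathcal F$ and are nested.

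Degree elevation multiplies $\sum|\beta_j|$ by at most $\{(N+2)/(N+1)\}^d$. Hence the sets $\mathcal F_N$ are nested too.

In the approximation of Lemma 3.4, replace each $g_i$ by its appended polynomial. The error is at most $C(\log N)^{-s/d_*}+CN^{-1/2}$. The Bernstein coefficients are bounded by $C$, so the approximation lies in $\mathcal F_N$ for large $N$. For bounded $N$, use the zero function.

The same argument applies to any fixed positive multiple of a member of $\mathcal F^s$. In particular it applies to every polynomial in $\mathcal F$. These polynomials are dense in $\mathcal F$, which proves density. □

### A.7 Proof of Theorem 3.3

(a) Condition on the design. By Theorem 3.1 and a union bound, at least half of $\mathcal G$ is at distance at least $c\,\varepsilon(R,k)$ from all the spaces. The conditional risk, averaged over $m\in\mathcal G$, is therefore at least $c^2\varepsilon(R,k)^2/2$. Now integrate over the design, whose law does not depend on $m$.

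(b) Let $P_n$ and $P$ denote empirical and population expectation. The definition of least squares gives

$$
\|\hat m-m\|_2^2\le\inf_{g\in\mathcal F_N}\|g-m\|_2^2+2\sup_{g\in\mathcal F_N}|(P_n-P)(g^2-2Yg)| .
$$

The supremum is at most

$$
L_N^2\max_{i,j}|(P_n-P)b_ib_j|+2L_N\max_j|(P_n-P)Yb_j| .
$$

Bound each maximum by the corresponding Euclidean norm, and use $\sum_jb_j^2\le1$. The expectation is then at most

$$
\frac{L_N^2+2L_N(\mathbf EY^2)^{1/2}}{\sqrt n}=O(n^{-1/4}).
$$

Theorem 3.2 bounds the approximation term by $C(\log n)^{-2s/d_*}$. □
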